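# Learning the Joint Extremes of Regularly Varying Targets via Sector-CVaR-Penalized Wasserstein Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model for extreme events must reproduce both how often they occur and which coordinates are extreme together. Penalizing a Wasserstein gradient flow by a Conditional Value-at-Risk (CVaR) discrepancy was recently proposed for this purpose. Its velocity is bounded, so no finite number of steps makes a light tail heavy. We show that the method succeeds when CVaR is matched at all levels in finitely many overlapping angular sectors.

We assume that the target is regularly varying with index $\nu\ge1$, and that the extreme directions of the pre-trained model have a limit law covering those of the target. We also assume that the model has the lighter tail or that the steps have full size. One step then produces the correct tail index. The steps act on the angular measure by iterative scaling, and the sector masses converge to those of the target whatever the Lipschitz critic does.

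Our main theorem adds a derivative condition on the tail, a generic condition on the sectors, and confinement of the critic to a ball. It gives exponential convergence of the sector exceedance probabilities in *relative* error, uniformly over all thresholds beyond a fixed radius. With $N$ samples and with high probability, $O(\log N)$ steps bring all these exceedance counts within $O(\log N)$ of the observed counts.

## 1 Introduction

The extremes of a heavy-tailed random vector are described by two objects [20]. The tail index determines how quickly large values become rare. The angular measure determines their directions, and hence whether rivers flood together or assets crash together. Lipschitz transport of a light-tailed source produces no heavy tail [3], so many generators supply the tail analytically, using an estimate of its index [7, 8].

Gamage, Gu, Zhang, Chen, Katsoulakis and Rey-Bellet [1] proposed to let a gradient flow find the tail. Their algorithm, CVaR-GPA, adds the squared CVaR discrepancy of $\|x\|$ at one level to the Lipschitz-regularized KL divergence $D^L_{\mathrm{KL}}$ used in [2]. It performs well empirically, and its authors explicitly leave a rigorous change of tail behavior unproved. Since each step moves points by a bounded distance, such a change requires a different penalty. They suggest anisotropic risk functions and spectral risk measures as further directions.

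In this paper, we give a penalty of that kind and establish three properties, under assumptions described below.

- **(I)** Gradient descent acquires the tail index and the angular masses of the target, without estimating the index.
- **(II)** Convergence is exponential in relative error, uniformly in the rarity of the event.
- **(III)** On finite samples, logarithmic depth reaches the accuracy of the data, and further steps preserve it.

Let $\Theta_1,\dots,\Theta_J$ be subsets of the unit sphere, called sectors, and set $g_j(x)=\|x\|\mathbf 1_{\Theta_j}(x/\|x\|)$. With weights $w_j>0$, our loss is

$$
\mathcal F(Q;P)=D^L_{\mathrm{KL}}(Q\|P)+\frac\lambda2\sum_{j=1}^Jw_j\int_0^1\big(\mathrm{VaR}_\alpha^{P,g_j}-\mathrm{VaR}_\alpha^{Q,g_j}\big)^2\,d\alpha .\tag{1.1}
$$

This is the all-level form of the penalty in [1]. For laws with finite means, each integral is the supremum of $(\int\psi\,\Delta\mathrm{VaR})^2/\int\psi^2$ over step functions $\psi$. The choice $\psi=\mathbf 1_{(\alpha,1)}$ gives $(1-\alpha)(\Delta\mathrm{CVaR}_\alpha)^2$. The penalty uses only $J$ one-dimensional laws, although the sectors may have exponentially many intersections.

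Theorem 2.4 proves (I). It requires a regularly varying target of index $\nu\ge1$ and the conditions on the pre-trained model in Assumption 2.2, which allow a standard Gaussian. Theorem 3.4, our main result, proves (II) and (III). It also requires a smooth tail, generic sectors and a critic that acts only in a ball. At the population level it states that

$$
\max_j\ \sup_{r\ge r_0}\left|\frac{Q_n(g_j>r)}{P^{\mathrm{tar}}(g_j>r)}-1\right|\le Ce^{-cn}\qquad(n\ge n_0).
$$

The exponent $c$ depends only on the step size and on the weights, overlap pattern and target angular masses of the sectors. Given these, it depends on neither $\nu$ nor the dimension. The constants $C,r_0,n_0$ may depend on both, and none of the four constants is explicit.

The usual descent argument cannot give this bound. The loss is nonconvex in the particle positions and can be infinite when $\nu\le2$. When $\nu>2$, it gives very little weight to the far tail. We use three other facts:

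1. At infinity, radial transport reweights directions, and the dynamics become a globally convergent scaling iteration.
2. The Rockafellar–Uryasev duality gap is a separate Lyapunov function at every threshold.
3. A rigidity argument excludes small spurious equilibria, which forces each small gap to decay geometrically.

The closest correction method is Radial Tail Repair [5], whose population map in the tail is our full step with one sector. It corrects the index and leaves the angular measure unchanged [5, proposition on MRV repair]. Chang and Sapsis [6] penalize the Wasserstein distance of one scalar observable, and Tail-GAN [9] matches portfolio risks. Iterated quantile matching of projections goes back to [10]. Convergence rates for it are known for Gaussian laws [11], while its loss can have stable spurious critical points [21]. We know of no earlier convergence theorem for the angular measure under a risk-penalized flow.

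Several tools are borrowed. Scaling iterations and their entropy estimates are classical [12–15]. The identification of radial motion with a change of mass appears in conic particle descent [16]. Lemma 2.1 is a thresholdwise form of the semigradient principle for submodular functions [17], and Lemma 3.3 follows the compactness method of regularity theory [18].

Section 2 defines the scheme and determines its action on the tail. Section 3 proves the main theorem, Section 4 gives examples, and Section 5 concludes.

## 2 Sector-CVaR fine-tuning scheme

**Sector risk functions.** Write $x=R\omega$ with $R=\|x\|$. The origin belongs to no sector. The sectors are Borel sets satisfying

$$
\sum_jw_j\mathbf 1_{\Theta_j}=1\quad\text{on }\mathbb S^{d-1}.
$$

For example, take $m$ sets and their complements, each with weight $1/m$. The *cells* $a$ are the atoms of the algebra generated by the sectors. The vector $k_a\in\{0,1\}^J$ records which sectors contain $a$.

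Let $P$ be the target used by the scheme, either a population law or an empirical measure. Put

$$
G_j(r)=P(g_j>r),\qquad G_j^Q(r)=Q(g_j>r),\qquad q_j(t)=\inf\{r\ge0:G_j(r)\le t\}.
$$

**The update scheme.** Given $X=R\omega\sim Q$, choose a uniform variable $U$ on $(0,1)$ such that $R$ is a nonincreasing function of $U$. Ties may be broken arbitrarily. The rank within sector $j$ is

$$
U_j=\Phi_j(U),\qquad \Phi_j(t)=\mathbb P(U\le t,\ \omega\in\Theta_j).
$$

On $\{\omega\in\Theta_j\}$, its law is Lebesgue measure on $(0,\mathbb P(\omega\in\Theta_j))$, and

$$
G_j^Q(R)\le U_j\le G_j^Q(R-).\tag{2.1}
$$

For $\eta=\lambda\Delta t\in(0,1]$, define

$$
Z=\sum_jw_j\mathbf 1_{\Theta_j}(\omega)\,q_j(U_j),\qquad R^+=(1-\eta)R+\eta Z .
$$

Starting from the pre-trained model, the scheme is

$$
X_{n+1}=R_n^+\omega_n+W_n,\qquad \|W_n\|\le\ell:=L\Delta t .\tag{2.2}
$$

We write $Q_n$ for the law of $X_n$. The term $W_n$ is the displacement $-\Delta t\,\nabla\phi_n$ due to the Lipschitz critic. We allow any displacement with this bound, so the critic need not be trained to optimality.

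For $N$ particles, $\lambda(Z-R)\omega$ is $-N$ times the gradient of the penalty in (1.1) with respect to the particle's position. This holds whenever the radii are positive and distinct and the directions avoid the sector boundaries. Our results concern the discrete scheme (2.2), which is defined without moment assumptions.

**The Rockafellar–Uryasev gap.** For $r>0$, let

$$
E^Q(r)=\sum_jw_j\int_{G_j(r)}^{G_j^Q(r)}\big(r-q_j(t)\big)\,dt .\tag{2.3}
$$

Each integral is nonnegative, because $q_j(t)\le r$ exactly when $t\ge G_j(r)$. If $g_j$ is integrable and $t=G_j^Q(r)>0$, the $j$-th integral equals

$$
t\left[r+t^{-1}\mathbb E_P(g_j-r)^+-\mathrm{CVaR}_{1-t}^{P,g_j}\right].
$$

It therefore measures the suboptimality of $r$ in the variational formula for CVaR [4].

**Lemma 2.1 (Descent at every threshold).** *Let $Q^+$ be the law of $R^+\omega$. For $r>0$, set $I=\{R>r\}$ and $I^+=\{R^+>r\}$. Then*

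$$
E^{Q^+}(r)+\mathbb E\big[|R^+-r|;\ I\,\triangle\, I^+\big]\le E^Q(r).
$$

*Proof.* Assume $E^Q(r)<\infty$. Fix $j$, and put $t=G_j^Q(r)$, $t^+=G_j^{Q^+}(r)$ and $\varphi=r-q_j$. On $I\cap\{\omega\in\Theta_j\}$, the law of $U_j$ has density $\mathbf 1_{(0,t)}$. On $I^+\cap\{\omega\in\Theta_j\}$, it has a density $0\le\chi\le1$ with integral $t^+$. Since $\varphi$ is nondecreasing, $\int\varphi\,(\chi-\mathbf 1_{(0,t^+)})\ge0$. Hence

$$
\int_t^{t^+}\varphi\le\int\varphi\,(\chi-\mathbf 1_{(0,t)})
=\mathbb E\big[\mathbf 1_{\Theta_j}(\omega)\varphi(U_j)(\mathbf 1_{I^+}-\mathbf 1_I)\big].
$$

These integrals are finite. On $I\setminus I^+$ we have $q_j(U_j)\le r/(\eta w_j)$. On $I^+\setminus I$ we have $U_j\ge t$, and if $t=0$, finiteness of $E^Q(r)$ makes $q_j$ integrable.

Summing with weights $w_j$ gives

$$
E^{Q^+}(r)-E^Q(r)\le\mathbb E\big[(r-Z)(\mathbf 1_{I^+}-\mathbf 1_I)\big].
$$

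Finally, $Z\ge R^+>r$ on $I^+\setminus I$, and $Z\le R^+\le r$ on $I\setminus I^+$. ∎

The proof does not use the total mass. It also applies to the infinite measures $\nu R^{-\nu-1}dR\,S(d\omega)$, with $U$ ranging over $(0,\infty)$.

### 2.1 The dynamics of the tail

Let $p(r)=P^{\mathrm{tar}}(R>r)$, and let $\Rightarrow$ denote weak convergence.

**Assumption 2.2.**

- (a) There are $\nu\ge1$ and a probability measure $S^*$ such that, for every $r>0$,
$$P^{\mathrm{tar}}(R>br,\ \omega\in\cdot)/p(b)\Rightarrow r^{-\nu}S^*\qquad(b\to\infty).$$
- (b) Under $P^{\mathrm{pre}}$, the radius has no atoms, and the law of $\omega$ given $U\le t$ converges weakly to some $S_0$ as $t\to0$. Either $\eta=1$ or $P^{\mathrm{pre}}(R>r)=o(p(r))$.
- (c) Each $h_j:=S^*(\Theta_j)$ is positive, and neither $S^*$ nor $S_0$ charges a sector boundary. Every cell with $S^*(a)>0$ has $S_0(a)>0$.

We treat populations and samples together. For $N\ge2$, let $P_N^{\mathrm{tar}}$ and $P_N^{\mathrm{pre}}$ be the empirical measures of $N$ i.i.d. samples, and put $\kappa_N=(\log N)/N$. For $N=\infty$, use the population laws and $\kappa_\infty=0$.

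Let $\mathcal V$ consist of the sets on which $R$ lies in an interval and $\omega$ lies in a sector or an axis-parallel box. This is a Vapnik–Chervonenkis class. The relative deviation inequalities [19, Theorem 5.1] give a constant $C_0$ such that, with probability at least $1-1/N$,

$$
|P_N^\bullet(V)-P^\bullet(V)|\le C_0\Big(\sqrt{P^\bullet(V)\kappa_N}+\kappa_N\Big)
\quad\text{for all }V\in\mathcal V,\ \bullet\in\{\mathrm{tar},\mathrm{pre}\}.\tag{2.4}
$$

A *run* is an instance of (2.2) with $P=P_N^{\mathrm{tar}}$ and $Q_0=P_N^{\mathrm{pre}}$ satisfying (2.4). Within a run the samples are fixed, and $\mathbb P$ refers to the choice of a particle.

A sequence of runs and scales $b$ is *admissible* if $b\to\infty$ and $\kappa_N/u\to0$, where $u=p(b)$. Along such a sequence, $X$ *has tail* $S$ if

$$
u^{-1}\mathbb P(R>br,\ \omega\in\cdot)\Rightarrow r^{-\nu}S\qquad\text{for every }r>0.
$$

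A variable $Y$ is *negligible* if $\mathbb P(\|Y\|>\epsilon b)=o(u)$ for every $\epsilon>0$. Adding a negligible variable preserves the tail: outside a set of mass $o(u)$, it changes radii by at most $\epsilon b$ and directions beyond $br$ by $O(\epsilon/r)$. By (2.4) applied to boxes, $P_N^{\mathrm{tar}}$ has tail $S^*$.

For a finite measure $S$ charging every sector, define

$$
M_S=\sum_jw_j\mathbf 1_{\Theta_j}\Big(\frac{h_j}{S(\Theta_j)}\Big)^{1/\nu}.
$$

**Lemma 2.3 (Transport reweights directions).** *Let Assumption 2.2 hold, and let $X$ have tail $S$, where $S$ charges every sector and no sector boundary. Then $Z-M_S(\omega)R$ is negligible. If $f$ is positive and constant on cells, then $f(\omega)X$ has tail $f^\nu S$.*

*Proof.* We have $G_j(br)/u\to h_jr^{-\nu}$. Inverting gives $q_j(ut)/b\to(h_j/t)^{1/\nu}$, locally uniformly in $t>0$. Also $G_j^Q(br)/u$ and $G_j^Q(br-)/u$ tend to $S(\Theta_j)r^{-\nu}$. Thus both functions

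$$
r\mapsto q_j(G_j^Q(br))/b,\qquad r\mapsto q_j(G_j^Q(br-))/b
$$

converge to $(h_j/S(\Theta_j))^{1/\nu}r$. They are nonnegative and nondecreasing, so convergence is uniform on each interval $(0,T]$.

By (2.1), $Z-M_SR=o(b)$ uniformly on $\{R\le Tb\}$. The complement has mass $(T^{-\nu}S(\mathbb S^{d-1})+o(1))u$. Letting $T\to\infty$ proves the first claim. For the second, restrict to each cell, which is an $S$-continuity set, and rescale the radius. ∎

**Theorem 2.4 (Global convergence of the tail).** *Let Assumption 2.2 hold. Put $\tau_0=0$, $\tau_n=1-(1-\eta)^n$ and $\beta_n=\eta/\tau_{n+1}$, and define*

$$
S_{n+1}=(1-\beta_n+\beta_nM_{S_n})^\nu S_n .\tag{2.5}
$$

*Along every admissible sequence, $X_n$ has tail $\tau_n^\nu S_n$ for each $n\ge1$. In particular, the population law $Q_n$ is regularly varying with index $\nu$. Moreover,*

$$
\sum_jw_j\Big(\sqrt{S_n(\Theta_j)}-\sqrt{h_j}\Big)^2\le\frac{\nu D_0}{\max\{\eta n,\ \log(n+1)\}},
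\qquad D_0=\sum_aS^*(a)\log\frac{S^*(a)}{S_0(a)}.\tag{2.6}
$$

*Proof. The recursion.* The variable $b(U/u)^{-1/\nu}\omega_0$ has tail $S_0$. For $N=\infty$ this is Assumption 2.2(b). For finite $N$, choose $s$ with $P^{\mathrm{pre}}(R>s)=ut$. By (2.4), the events $\{R_0>s\}$ and $\{U<ut\}$ differ by mass $o(u)$, and the empirical directions on the first event have the same limit as the population directions.

This variable has the same ranks and directions as $X_0$, hence the same $Z_0$. Lemma 2.3 shows that $\eta Z_0\omega_0$ has tail $(\eta M_{S_0})^\nu S_0$. The remainder $(1-\eta)X_0+W_0$ is negligible by Assumption 2.2(b) and (2.4). Since $\beta_0=1$, the claim holds for $n=1$.

Each $S_n$ is equivalent to $S_0$, so Lemma 2.3 applies at every step. If $X_n$ has tail $\tau_n^\nu S_n$, then $X_{n+1}$ has tail

$$
\big((1-\eta)\tau_n+\eta M_{S_n}\big)^\nu S_n=\tau_{n+1}^\nu S_{n+1}.
$$

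*The bound.* Define the nonnegative functionals

$$
D(S)=\sum_a\Big[S^*(a)\log\frac{S^*(a)}{S(a)}-S^*(a)+S(a)\Big],\qquad
\mathcal E(S)=\sum_jw_j\int_{h_j}^{S(\Theta_j)}\big(1-(h_j/t)^{1/\nu}\big)\,dt .
$$

Let $f$ be the multiplier in (2.5), and put $z_j=h_j/S_n(\Theta_j)$. Concavity of the logarithm and convexity of $t^\nu$ give

$$
\log f\ge\beta_n\sum_jw_j\mathbf 1_{\Theta_j}\log z_j,\qquad
f-1\le\beta_n\sum_jw_j\mathbf 1_{\Theta_j}(z_j-1).
$$

Consequently,

$$
\begin{aligned}
D(S_n)-D(S_{n+1})&=\int\log f\,dS^*-\int(f-1)\,dS_n\\
&\ge\beta_n\sum_jw_j\int_{h_j}^{S_n(\Theta_j)}(1-h_j/t)\,dt\ \ge\ \beta_n\,\mathcal E(S_n).
\end{aligned}\tag{2.7}
$$

The last step uses that $1-z$ and $1-z^{1/\nu}$ have the same sign, and the first has at least as large a modulus.

Apply Lemma 2.1 at $r=1$, with step size $\beta_n$, to the infinite measures with angular parts $S_n$ and $S^*$. It gives $\mathcal E(S_{n+1})\le\mathcal E(S_n)$. Summing (2.7) therefore yields

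$$
\mathcal E(S_n)\sum_{i<n}\beta_i\le D_0,\qquad\text{where }\ \beta_i\ge\max\{\eta,1/(i+1)\}.
$$

It remains to check that $\nu\int_h^s(1-(h/t)^{1/\nu})\,dt\ge(\sqrt s-\sqrt h)^2$. For $s\ge h$, integrate the inequality $\nu(1-z^{1/\nu})\ge1-\sqrt z$, valid for $z\le1$. For $s<h$, the left side is at least

$$
\int_s^h\log(h/t)\,dt=s\log(s/h)-s+h\ge(\sqrt s-\sqrt h)^2.\qquad∎
$$

For $\eta=1$, recursion (2.5) includes three classical algorithms. It is iterative proportional fitting when the sectors form a partition [13], and the Richardson–Lucy EM iteration when $\nu=1$ [14]. As $\nu\to\infty$, it tends to generalized iterative scaling [12].

The logarithm in (2.6) has a further consequence for lighter-tailed models. Fix any flow time $t>0$, take $\Delta t=t/n$, and let $n\to\infty$. The sector masses of the angular measure at time $t$ then converge to those of the target, however small $t$ is.

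Changing the sectors between steps recovers the whole angular measure.

**Corollary 2.5 (The full angular measure).** *Let $d\ge2$ and $\eta=1$, and let Assumption 2.2(a,b) hold. Suppose $S^*$ and $S_0$ have positive densities and $D_{\mathrm{KL}}(S^*\|S_0)<\infty$. At step $n$, use the cap $B_n=\{\theta_n\cdot\omega>s_n\}$ and its complement, with $(\theta_n,s_n)$ i.i.d. uniform on $\mathbb S^{d-1}\times(-1,1)$. Then the tails $S_n$ satisfy $S_n\Rightarrow S^*$ almost surely.*

*Proof.* The derivation of (2.5) allows the sectors to change. Here each $S_n$ is a probability measure. Direct calculation and Pinsker's inequality give

$$
D_{\mathrm{KL}}(S^*\|S_n)-D_{\mathrm{KL}}(S^*\|S_{n+1})
=\sum_{B\in\{B_n,B_n^c\}}S^*(B)\log\frac{S^*(B)}{S_n(B)}\ge2\big(S_n(B_n)-S^*(B_n)\big)^2 .
$$

Sum and take expectations. Since $B_n$ is independent of $S_n$, we obtain $\sum_n\int(S_n(B)-S^*(B))^2\,dB<\infty$ almost surely, where $dB$ is the law of a cap. Every weak limit point thus agrees with $S^*$ on almost every cap. It equals $S^*$ by the Cramér–Wold theorem. ∎

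## 3 Exponential convergence of the particle algorithm

For empirical measures, (2.2) requires only sorting.

> **Algorithm 1 (Sector-CVaR particle algorithm).** Input: $N$ target samples and $N$ pre-trained particles.
>
> 1. In each sector $j$, sort the target radii as $r_{j,1}\ge r_{j,2}\ge\cdots$, and pad the list with zeros.
> 2. Sort the particles by decreasing radius. Let $i_j$ be a particle's rank among those in sector $j$.
> 3. Replace its radius $R$ by $(1-\eta)R+\eta\sum_{j:\,\omega\in\Theta_j}w_jr_{j,i_j}$.
> 4. Add the critic displacement and return to step 2.

Theorem 2.4 sends the threshold to infinity at a fixed depth. To control all depths at finite thresholds, we add the following conditions. Let $H=\operatorname{span}\{k_a\}$ and $h=(h_j)\in H$.

**Assumption 3.1.**

- (a) Each $P^{\mathrm{tar}}(g_j>r)$ is continuously differentiable for large $r$, and
$$-\frac r{p(r)}\frac d{dr}P^{\mathrm{tar}}(g_j>r)\to\nu h_j .$$
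- (b) Every subfamily of $\{k_a\}$ whose span contains $h$ spans $H$.
- (c) There is $\rho>0$ such that $W_n=0$ whenever $R_n^+>\rho$.

Condition (b) is generic, as shown in Section 4. Condition (c) holds when the critic is evaluated after the penalty step and is constant outside a ball. From now on, all runs satisfy (c). For $r\ge\rho+\ell$, the critic does not change $G_j^{Q}(r)$. At these thresholds Lemma 2.1 therefore holds with $Q_{n+1}$ in place of $Q_n^+$.

### 3.1 Local coordinates and rigidity

Give $\mathbb R^J$ the inner product $\langle y,z\rangle=\sum_jw_jy_jz_j/h_j$, with norm $|\cdot|_h$. For a radius $b$ and a scale $\delta>0$, put $\mu=\nu p(b)\delta$ and $r=b(1+\delta x)$. Define

$$
\Gamma_j(x)=\frac{G_j(r)-G_j(b)}\mu,\qquad
\tilde q_j(s)=\frac{q_j(G_j(b)+\mu s)-b}{b\delta},
$$

$$
e_{n,j}(x)=\frac{G_j^{Q_n}(r)-G_j(r)}\mu,\qquad
\tilde E_n(x)=\frac{E^{Q_n}(r)}{b\delta\mu}.
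$$

Decomposing into cells shows that $e_n(x)\in H$. We call the target *$A$-flat at $(b,\delta)$* if $b(1-2A\delta)\ge\rho+\ell$ and

$$
|\Gamma_j(x)+h_jx|\le1/A\qquad\text{for all }j\text{ and }|x|\le2A.
$$

**Lemma 3.2 (The gap is locally quadratic).** *There are $A_0$ and $K$, depending only on $w$ and $h$, with the following property. If $A\ge A_0$ and the target is $A$-flat, then*

$$
|\tilde q_j(s)+s/h_j|\le1/(Ah_j)\qquad\text{for }|s|\le3Ah_j/2.\tag{3.1}
$$

*If also $|x|\le A$ and $\tilde E_n(x)\le2$, then $\max_j|e_{n,j}(x)|\le K$ and $\tilde E_n(x)=\frac12|e_n(x)|_h^2+O(1/A)$.*

*Proof.* Inequality (3.1) follows from flatness and $\tilde q_j(s)=\inf\{x:\Gamma_j(x)\le s\}$. A change of variables gives

$$
\tilde E_n(x)=\sum_jw_j\int_0^{e_{n,j}(x)}\big(x-\tilde q_j(\Gamma_j(x)+y)\big)\,dy .
$$

The integrand has the sign of $y$ or vanishes. For large $A$ and $|y|\le Ah_j/4$, it differs from $y/h_j$ by at most $2/(Ah_j)$. Choose $K$ with $w_j(K^2/2-2K)/h_j>2$ for every $j$, and require $A_0\ge4K/\min_jh_j$. Then $|e_{n,j}(x)|>K$ would imply $\tilde E_n(x)>2$. Integration gives the expansion. ∎

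**Lemma 3.3 (Decay of the gap).** *Under Assumption 3.1(b,c), there is an integer $A\ge A_0$, depending only on $w$, $h$, $(k_a)$ and $\eta$, such that the following holds. If the target is $A$-flat at $(b,\delta)$ and $\tilde E_n\le2$ on $[-A,A]$, then $\tilde E_{n+A^2}(0)\le1/4$.*

*Proof.* Suppose there are counterexamples with $A\to\infty$. Everything except $w,h,(k_a),\eta$ may vary along this sequence. Let $\xi,\xi^+,\zeta$ be the local coordinates of $R,R^+,Z$, so that $\xi=(R-b)/(b\delta)$. Put $\tilde{\mathbb P}=\mathbb P/\mu$.

*Step 1: an almost stationary iterate.* Sum Lemma 2.1 over $A^2$ steps and integrate over $x\in[-A,A]$. The total dissipation is at most $4A$, so some step $n'\in[n,n+A^2)$ dissipates at most $4/A$.

A particle with $|\xi|\le A-1$ crosses an interval of thresholds in $[-A,A]$ of length at least $\min(|\xi^+-\xi|,1)$. This interval lies on one side of $\xi^+$. Hence, at step $n'$,

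$$
\int_{|\xi|\le A-1}\min\big(\eta|\zeta-\xi|,1\big)^2\,d\tilde{\mathbb P}\le8/A .\tag{3.2}
$$

We work at this step. By monotonicity and Lemma 3.2, the entries of $e_{n'}$ are bounded by $K$ on $[-A,A]$.

*Step 2: compactness.* Let $\pi_a^A$ be the law of $\xi$ under $\tilde{\mathbb P}$ restricted to $\{\omega\in a\}$. For $-A\le x<y\le A$, flatness gives

$$
e_{n'}(y)-e_{n'}(x)=(y-x)h-\sum_a\pi_a^A((x,y])\,k_a+O(1/A).\tag{3.3}
$$

The measures $\pi_a^A$ are therefore locally bounded. Along a subsequence they converge vaguely to measures $\pi_a$.

We claim that each $\pi_a$ has a bounded density. On cell $a$, set

$$
\tilde U_j=\frac{U_j-G_j(b)}\mu,\qquad \zeta_0=-\sum_jw_jk_{a,j}\frac{\tilde U_j}{h_j}.
$$

By (2.1), $\tilde U_j$ lies between the value and the left limit of $\Gamma_j+e_{n',j}$ at $\xi$. Thus (3.1) gives $\zeta=\zeta_0+O(1/A)$ for bounded $\xi$. By (3.2), $\zeta_0-\xi\to0$ in measure on each set where $\xi$ is bounded.

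Let $\Phi_a(t)=\mathbb P(U\le t,\ \omega\in a)$. Under $\tilde{\mathbb P}$ on cell $a$, the law of $\Phi_a(U)/\mu$ is Lebesgue measure on an interval. When $a\subset\Theta_j$, the function $\Phi_j-\Phi_a$ is nondecreasing. So $-\zeta_0$ increases at least $|k_a|_h^2$ times as fast as $\Phi_a(U)/\mu$, and the law of $\zeta_0$ has density at most $|k_a|_h^{-2}$. Convergence in measure transfers this bound to $\pi_a$. Write $\pi_a=f_a\,dx$.

Since the limits have no atoms, (3.3) shows that a further subsequence of $e_{n'}$ converges locally uniformly. The limit $e:\mathbb R\to H$ is bounded and Lipschitz, with

$$
e'=h-\sum_af_ak_a\quad\text{a.e.}\tag{3.4}
$$

For bounded $\xi$ we now have $\tilde U_j=-h_j\xi+e_j(\xi)+o(1)$. Using $\sum_jw_jk_{a,j}=1$, we get $\zeta-\xi=-\langle k_a,e(\xi)\rangle+o(1)$. Passing to the limit in (3.2) gives

$$
f_a\langle k_a,e\rangle=0\quad\text{a.e., for every }a.\tag{3.5}
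$$

*Step 3: rigidity.* A Lipschitz function has zero derivative almost everywhere on its zero set. Hence also $f_a\langle k_a,e'\rangle=0$ almost everywhere. Pair (3.4) first with $e$ and then with $e'$ to obtain

$$
\big(\tfrac12|e|_h^2\big)'=\langle h,e\rangle,\qquad \langle h,e\rangle'=|e'|_h^2 .
$$

Thus $\frac12|e|_h^2$ is a bounded convex function on $\mathbb R$. It is constant, and so $e'=0$.

At almost every point, (3.4) now reads $h=\sum_af_ak_a$. By Assumption 3.1(b), the vectors $k_a$ with $f_a>0$ span $H$. They are all orthogonal to $e\in H$ by (3.5). Therefore $e=0$.

Lemma 3.2 and monotonicity give $\tilde E_{n+A^2}(0)\le\tilde E_{n'}(0)\to0$, a contradiction. ∎

### 3.2 The main theorem

**Theorem 3.4 (Exponential convergence, uniformly in the threshold).** *Let Assumptions 2.2 and 3.1 hold. There is $c>0$, depending only on $w$, $h$, $(k_a)$ and $\eta$, and there are $C,r_0,n_0$, independent of $N$, such that the following hold.*

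1. *For the population scheme, all $n\ge n_0$, all $r\ge r_0$ and all $j$,*
$$
\left|\frac{Q_n(g_j>r)}{P^{\mathrm{tar}}(g_j>r)}-1\right|\le Ce^{-cn}.
$$
2. *For Algorithm 1 with $N\ge2$, with probability at least $1-1/N$, simultaneously for all $n\ge n_0$, all $r\ge r_0$ and all $j$,*
$$
\big|Q_n(g_j>r)-P_N^{\mathrm{tar}}(g_j>r)\big|\le C\Big(e^{-cn}p(r)+\frac{\log N}N\Big).
$$

*Proof.* Since $P^{\mathrm{tar}}(g_j>r)\sim h_jp(r)$, it suffices to show that every run satisfies

$$
|G_j^{Q_n}(b)-G_j(b)|\le C\big(e^{-cn}p(b)+\kappa_N\big)\qquad(n\ge n_0,\ b\ge r_0).\tag{3.6}
$$

Take $A$ from Lemma 3.3, and put

$$
c=\frac{\log2}{A^2},\qquad \varepsilon_n(r)=\Big(\frac{E^{Q_n}(r)}{\nu rp(r)}\Big)^{1/2}.
$$

For $r\ge\rho+\ell$, the error $\varepsilon_n(r)$ is nonincreasing in $n$.

*Step 1: flatness.* By regular variation, $p(b(1+\delta x))/p(b)\to1$ uniformly in $|x|\le2A$ as $b\to\infty$ and $\delta\to0$. Integrating Assumption 3.1(a) shows that the population functions $\Gamma_j(x)$ tend uniformly to $-h_jx$ there. By (2.4), sampling changes them by $O(\sqrt{A\kappa_N/\mu}+\kappa_N/\mu)$.

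Hence there are $\delta_0\le1/(8A)$, $r_1\ge2(\rho+\ell)$ and $C_1$ such that the target is $A$-flat at $(b,\delta)$ whenever

$$
b\ge r_1,\qquad \delta\le\delta_0,\qquad \delta p(b)\ge C_1\kappa_N .\tag{3.7}
$$

We may also arrange that $rp(r)\le2bp(b)$ for $|r-b|\le A\delta b$. Under (3.7), Lemmas 3.3 and 3.2 give

$$
\sup_{|r-b|\le A\delta b}\varepsilon_n(r)\le\delta\quad\Longrightarrow\quad\varepsilon_{n+A^2}(b)\le\delta/2,\tag{3.8}
$$

$$
\varepsilon_n(b)\le\delta\quad\Longrightarrow\quad|G_j^{Q_n}(b)-G_j(b)|\le K\nu\delta\,p(b).\tag{3.9}
$$

*Step 2: reaching a small error.* Theorem 2.4 and the convergence of $q_j(ut)/b$ show that, along every admissible sequence,

$$
\varepsilon_n(b)^2\to\mathcal E(\tau_n^\nu S_n)/\nu .
$$

By (2.6) and $\tau_n\to1$, this limit is below $\delta_0^2$ for some $n=n_0$. After increasing $r_1$ and $C_1$, every run satisfies

$$
\varepsilon_{n_0}(r)\le\delta_0\qquad\text{whenever }r\ge r_1\text{ and }p(r)\ge C_1\kappa_N .\tag{3.10}
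$$

Otherwise, counterexamples with $r_1,C_1\to\infty$ would form an admissible sequence contradicting the limit.

*Step 3: iteration.* Fix $b\ge r_0:=2r_1$. Put $\delta_i=2^{-i}\delta_0$ and

$$
\mathcal I_i=\{r:|r-b|\le4A\delta_ib\}\subset[b/2,2b].
$$

Call $i\ge0$ *resolved* if $\delta_ip(2b)\ge C_1\kappa_N$. We claim that $\varepsilon_{n_0+iA^2}\le\delta_i$ on $\mathcal I_i$ for every resolved $i$.

The case $i=0$ is (3.10). If $r\in\mathcal I_{i+1}$, the interval with center $r$ and radius $A\delta_ir$ lies in $\mathcal I_i$. Applying (3.8) at $(r,\delta_i)$ completes the induction.

Suppose $0$ is resolved, and let $i$ be the largest resolved index with $n_0+iA^2\le n$. Monotonicity and (3.9) bound the left side of (3.6) by $K\nu\delta_ip(b)$. There are two cases.

- If $i=\lfloor(n-n_0)/A^2\rfloor$, this is at most $Ce^{-cn}p(b)$.
- Otherwise $i+1$ is unresolved. Since $p(b)/p(2b)$ is bounded, it is at most $C\kappa_N$.

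*Step 4: the largest observations.* Suppose $0$ is unresolved, so that $N<\infty$. If $\delta_0p(2r_0)<C_1\kappa_N$, then $\kappa_N$ is bounded below and (3.6) holds after increasing $C$.

Otherwise, continuity of $p$ gives $b_N\in[r_0,b]$ with $\delta_0p(2b_N)=C_1\kappa_N$. Step 3 at $b_N$ and (2.4) show that $G_j^{Q_n}(b_N)$ and $G_j(b_N)$ are both at most $C\kappa_N$. Both functions are nonincreasing in the threshold, which proves (3.6) at $b$. ∎

For $n\ge\max\{n_0,c^{-1}\log N\}$, the generated and observed exceedance counts thus differ by $O(\log N)$ in every sector and at every threshold beyond $r_0$. Combining this with (2.4) gives

$$
\left|\frac{Q_n(g_j>r)}{P^{\mathrm{tar}}(g_j>r)}-1\right|\le C\sqrt{\frac{\log N}{Np(r)}}
\qquad\text{when }r\ge r_0\text{ and }Np(r)\ge\log N .
$$

Up to the factor $\sqrt{\log N}$, this is the order of the relative standard deviation of the observed frequency itself.

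## 4 Examples

**Targets.** Assumptions 2.2(a) and 3.1(a) hold for any continuous density asymptotic to $R^{-d-\nu}s(\omega)$, uniformly in $\omega$, with $s$ positive and continuous and $\nu\ge1$. This includes every nondegenerate elliptical Student-$t$ law with $\nu\ge1$, in particular the Cauchy law.

**Sectors.** Use sets $B_1,\dots,B_m$ and their complements. Assumption 3.1(b) holds if $1,S^*(B_1),\dots,S^*(B_m)$ are linearly independent over $\mathbb Q$. Indeed, a proper subspace spanned by integer vectors is annihilated by a nonzero integer vector.

Suppose $d\ge2$ and $S^*$ has a positive density. For caps $B_i=\{\theta_i\cdot\omega>s_i\}$ with fixed $\theta_i$ and independent uniform $s_i\in(-1,1)$, the masses $S^*(B_i)$ are independent and have no atoms. The condition then holds almost surely.

**Pre-trained models.** With these targets and caps, a standard Gaussian satisfies Assumption 2.2, with $S_0$ uniform. For $\eta=1$, so does any regularly varying model with an atomless radius and a positive limiting angular density, whether its tail is too light or too heavy.

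Other models can be modified to qualify. Suppose the radius has no atoms and the overall law of the direction has a positive density. With an arbitrarily small probability, replace the radius by an independent draw from a continuous law with a strictly heavier tail. Then $S_0$ is the overall law of the direction, and Assumption 2.2 holds with $\eta=1$.

The coverage condition cannot simply be dropped from Theorem 2.4. If $S_0$ is carried by $(B_1\cap B_2)\cup(B_1^c\cap B_2^c)$ and charges both parts, then (2.5) forces $S_n(B_1)=S_n(B_2)$ for all $n$.

**Other risks.** A continuous, nonnegative, positively homogeneous risk function can be approximated within $\epsilon\|x\|$ by rounding its values on the sphere. When the resulting level sets are among the sectors, the following applies.

**Corollary 4.1 (All extreme CVaRs).** *Let the assumptions of Theorem 3.4 hold with $\nu>1$. Let $g=\sum_lc_lg_{j_l}$, where $c_l>0$ and the sectors $\Theta_{j_l}$ are disjoint. There is $\alpha_0<1$ such that, for the population scheme and all large $n$,*

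$$
\sup_{\alpha_0\le\alpha<1}\left|\frac{\mathrm{CVaR}_\alpha^{Q_n,g}}{\mathrm{CVaR}_\alpha^{P^{\mathrm{tar}},g}}-1\right|\le Ce^{-cn}.
$$

*Proof.* The event $\{g>s\}$ is the disjoint union of the events $\{g_{j_l}>s/c_l\}$. Its probability has relative error at most $Ce^{-cn}$ for $s\ge s_0=r_0\max_lc_l$. If $Ce^{-cn}\le1/2$ and $1-\alpha<P^{\mathrm{tar}}(g>s_0)/2$, both VaRs are at least $s_0$. Each CVaR is then the minimum over $y\ge s_0$ of $y+(1-\alpha)^{-1}\int_y^\infty\mathbb P(g>s)\,ds$ [4]. The two objectives agree within the stated relative error. ∎

One could instead penalize the portfolio risks $(\theta\cdot x)^+$ directly. Let $T_\theta(s)$ be the target quantile of $(\theta\cdot x)^+$ at tail probability $Q(\theta\cdot x>s)$. Averaging over uniform $\theta$ gives the step

$$
X'=X+2d\eta\int_{\theta\cdot X>0}\big(T_\theta(\theta\cdot X)-\theta\cdot X\big)\theta\,d\theta+W,\qquad\|W\|\le\ell .
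$$

The next result explains why we use sectors.

**Proposition 4.2 (Portfolio penalties act linearly on symmetric tails).** *At the population level, let Assumption 2.2(a) hold and let $X$ have tail $S$. Suppose $S$ and $S^*$ are symmetric and neither is carried by a hyperplane through the origin. Then $X'$ has the same tail as $\Lambda X$, where*

$$
\Lambda=(1-\eta)\mathrm{Id}+d\eta\int\gamma(\theta)\,\theta\theta^\top d\theta,\qquad
\gamma(\theta)^\nu=\frac{\int|\theta\cdot\omega|^\nu\,dS^*}{\int|\theta\cdot\omega|^\nu\,dS}.
$$

*Proof.* We have $u^{-1}Q(\theta\cdot x>bs)\to\frac12s^{-\nu}\int|\theta\cdot\omega|^\nu dS$. This also holds along any sequence $\theta_b\to\theta$, because $(\theta_b-\theta)\cdot X$ is negligible. Convergence is therefore uniform in $\theta$, and the same is true for the target.

As in Lemma 2.3, $T_\theta(bs)/b\to\gamma(\theta)s$ uniformly in $\theta$ and bounded $s>0$. Since $\gamma$ is even, the limiting hemisphere integral is half the integral over the sphere. Hence $X'-\Lambda X$ is negligible. ∎

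For example, let $d\ge2$, let $S^*$ be uniform on the signed coordinate vectors, and let $S$ be uniform on the sphere. Then $\Lambda$ commutes with signed permutations and is scalar. The generated extremes remain isotropic at every depth, although the target has only one extreme coordinate at a time.

## 5 Conclusion

Matching CVaR at all levels in overlapping sectors makes gradient descent perform iterative scaling on the angular measure. Under Assumption 2.2, this produces the target's tail index and sector masses for any Lipschitz critic. Under the additional Assumption 3.1, convergence is exponential in relative error throughout the tail, and logarithmic depth suffices on finite samples.

The results concern the discrete scheme and thresholds beyond a fixed radius. They do not address the bulk of the distribution or extrapolation beyond the observed range. Explicit constants in Theorem 3.4, and a version for a trained critic that stays active in the tail at all depths, remain open.
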